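\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nature}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ra}{\rightarrow}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Multi-agent coordination without contraction estimates:
a short proof for the linear Vicsek model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wang (2004) proved that finitely many agents who repeatedly
average their headings with those of their neighbors, in undirected
graphs that change over time, approach a common heading whenever
the graphs are \emph{finally jointly connected}. This paper gives a
short proof of their theorem which needs no contraction estimate.
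It rests on one choice: among the accumulation points of the
trajectory, take one whose entries, sorted in decreasing order, are
lexicographically least. That point is the limit. The same argument
proves their leader-following theorem.
\end{abstract}

\section{Introduction}
How local averaging produces agreement in a large group is a
question common to flocking, distributed computation and opinion
dynamics. A standard test case is the model of Vicsek \emph{et al.}
\cite{Vicsek95}, in the linear form studied by Jadbabaie, Lin, and
Morse \cite{JLM03}. An undirected graph is given at each time, and
every agent replaces its heading by the mean taken over itself and
its neighbors.

Jadbabaie \emph{et al.} obtained a common limiting heading when the
graphs are jointly connected over consecutive intervals of bounded
length. Li and Wang \cite{LW04} showed that it is enough for the
graphs to be \emph{finally jointly connected}, meaning that the
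edges which occur infinitely often form a connected graph. The
result, with more general weights, is also due to Moreau
\cite{Mor05}, Lorenz \cite{Lor05}, and Blondel, Hendrickx,
Olshevsky, and Tsitsiklis \cite{BHOT05}.

Several proofs are known. Li and Wang follow a gap between two
groups of agents through an induction, losing a factor $n$, the
number of agents, each time the groups meet. Moreau develops a
set-valued Lyapunov theory. The shortest earlier proof we know is
the growing-set argument of \cite{BHOT05}; see \cite{Lor05,CB13} for
matrix versions. It bounds from below, by induction, the influence
of one agent on the set of agents it has reached, turns this bound
into a contraction of the spread of the headings, and iterates.
Another line of work sorts the values and derives inequalities for
the sorted entries or for weighted sums built from them
\cite{HT13,Cha19,PCC20}.

This paper shows that the progress made by averaging need not be
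measured at all. Two qualitative facts about a single step suffice.
Let $z$ be a vector of headings. If every edge of the current graph
joins equal entries of $z$, the step moves no vector farther from
$z$. Otherwise the step lowers the sorted entries of $z$ in the
lexicographic order. We apply these facts to the lowest accumulation
point of the trajectory, and the theorem follows in two paragraphs.

The ingredients have precedents. The closest is the convergence
proof for paracontractions by Elsner, Koltracht, and Neumann
\cite{EKN92}, from which we take the device of waiting near an
accumulation point for the first map that does not fix it. Their
theory was applied to averaging with symmetric matrices in
\cite{XBL}. It needs a norm that every nontrivial step strictly
decreases, and for the present rule neither the Euclidean nor the
maximum norm does so (Remark~\ref{rmk:compare}). Accumulation points
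are also used in \cite{LW04,LL10}. The lexicographic order on sorted
vectors is a familiar potential in load balancing \cite{EKM07}, and
Etesami \cite{Ete19} applies it to sorted distances in an
asynchronous multi-agent system. Our contribution is to use this
order to \emph{select the accumulation point}, which removes the
need for a strictly decreasing norm. We have not seen this argument
elsewhere.

Section 2 states the model. Section 3 proves the coordination
theorems, first without a leader and then with one; it uses no
result from the papers cited. Section 4 concludes.

\section{The linear Vicsek model and its update rule}
Let $V=\{1,\dots,n\}$ be the set of agents and $\mathcal{P}$ the
finite set of simple undirected graphs on $V$. For
$\G\in\mathcal{P}$, let $\mathcal{N}_i(\G)$ be the set of neighbors
of $i$, and define a linear map $A_\G:\real^n\ra\real^n$ by
\begin{equation}\label{eq:rule}
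(A_\G x)_i=\frac{x_i+\sum_{j\in\mathcal{N}_i(\G)}x_j}
{1+|\mathcal{N}_i(\G)|}.
\end{equation}

\begin{defi}[Vicsek model \cite{JLM03,LW04}]
A \emph{Vicsek model} $(V,\sigma)$ is given by an arbitrary map
$\sigma:\nature\ra\mathcal{P}$, the \emph{switching signal}.
Starting from $\theta(0)\in\real^n$, the vector of headings evolves
by
\[
\theta(t+1)=A_{\sigma(t)}\theta(t).
\]
The edges that belong to $\sigma(t)$ for infinitely many $t$ form a
graph $\sigma(\infty)$ on $V$. The signal is \emph{finally jointly
connected} when this graph is connected.
\end{defi}

As in \cite{JLM03,LW04}, headings are averaged as real numbers. We
do not need to confine them to $[0,2\pi)$.

\section{A short proof of multi-agent coordination}
\subsection{Notations and preliminaries}
Put $\|x\|=\max_i|x_i|$. Averaging gives $\|A_\G x\|\leq\|x\|$, so
the sequence $\{\theta(t)\}$ is bounded. Its set $\Omega$ of
accumulation points (limits of subsequences) is therefore nonempty
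and compact.

Write $x\prec y$ if, after both vectors are sorted in decreasing
order, they differ, and $x$ has the smaller entry at the first place
where they do. Every nonempty compact set has a $\prec$-minimal
point: minimize the largest entry, then among the minimizers the
second largest, and so on. Each minimum is attained, on a compact
set, because the $k$th largest entry is a continuous function of the
vector.

We say that a graph $\G$ \emph{stirs} a vector $z$ if $z_i\neq z_j$
for some edge $(i,j)$ of $\G$.

\subsection{Leaderless coordination}
The last sentence of the following statement is the main theorem of
Li and Wang \cite[Theorem 3.1]{LW04}.

\begin{thm}\label{thm:leaderless}
For every Vicsek model $(V,\sigma)$ and every $\theta(0)\in\real^n$,
the limit $z=\lim_{t\ra\infty}\theta(t)$ exists, and $z_i=z_j$ for
each edge $(i,j)$ of $\sigma(\infty)$. In particular, if
$\sigma(\infty)$ is connected, all headings converge to one number
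$\theta_{ss}$, determined by $\theta(0)$ and $\sigma$.
\end{thm}

The two facts announced in the introduction are as follows.

\begin{lemma}\label{lemma:still}
If $\G$ does not stir $z$, then $\|A_\G x-z\|\leq\|x-z\|$ for all
$x$.
\end{lemma}
\begin{proof}
We have $A_\G z=z$, so $A_\G x-z=A_\G(x-z)$.
\end{proof}

\begin{lemma}\label{lemma:stir}
If $\G$ stirs $z$, then $A_\G z\prec z$.
\end{lemma}
\begin{proof}
Let $U$ be the set of endpoints of the edges $(i,j)$ with
$z_i\neq z_j$, and let $c=\max_{i\in U}z_i$. Agents outside $U$ keep
their values. A neighbor of an agent $i\in U$ either has the value
$z_i$ or lies in $U$. So $i$ averages numbers that are at most $c$
and not all equal, and its new value is below $c$. Hence the entries
above $c$ are the same in $A_\G z$ as in $z$, while fewer entries
equal $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaderless}]
Let $z$ be a $\prec$-minimal point of $\Omega$, and take times
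$t_k\ra\infty$ with $\theta(t_k)\ra z$. Suppose that $\sigma(t)$
stirs $z$ for infinitely many $t$, and let $s_k$ be the first such
time with $s_k\geq t_k$. By Lemma~\ref{lemma:still},
$\|\theta(s_k)-z\|\leq\|\theta(t_k)-z\|$, so $\theta(s_k)\ra z$.
Some graph $\G$ equals $\sigma(s_k)$ for infinitely many $k$, and
along these $k$ we have $\theta(s_k+1)=A_\G\theta(s_k)\ra A_\G z$.
Thus $A_\G z\in\Omega$. But $A_\G z\prec z$ by
Lemma~\ref{lemma:stir}, contrary to the choice of $z$.

So from some time on, $\sigma(t)$ does not stir $z$. This gives
$z_i=z_j$ on every edge of $\sigma(\infty)$. By
Lemma~\ref{lemma:still} it also makes $\|\theta(t)-z\|$ eventually
nonincreasing, and since $\theta(t_k)\ra z$, we get
$\theta(t)\ra z$.
\end{proof}

\begin{remark}\label{rmk:compare}
The minimality of $z$ does the work that a strictly decreasing norm
does in \cite{EKN92}. The usual norms would not serve. The maximum
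norm stays constant in any step where an isolated agent attains it.
The Euclidean norm can even grow: a star centered at agent 1 sends
$(1,0,\dots,0)$ to $(\frac1n,\frac12,\dots,\frac12)$, which is
longer when $n\geq5$.
\end{remark}

\begin{remark}\label{rmk:weights}
The brevity of the proof does not depend on equal weights. Suppose,
as in \cite{Lor05,BHOT05}, that $\theta(t+1)=A(t)\theta(t)$, where
$A(t)$ is row-stochastic, $A_{ij}(t)\geq\alpha$ for a fixed
$\alpha>0$ if $i=j$ or $(i,j)$ is an edge of $\sigma(t)$, and
$A_{ij}(t)=0$ otherwise. Both lemmas hold for any such matrix, with
the same proofs. After choosing $\G$ in the proof of the theorem,
pass to a further subsequence along which $A(s_k)$ converges. The
limit is a matrix of the same kind with graph $\G$, and it takes the
place of $A_\G$. So Theorem~\ref{thm:leaderless} holds for these
weights too.
\end{remark}

\subsection{Leader-following coordination}
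Li and Wang also treat the variant, introduced in \cite{JLM03}, in
which one additional agent never turns.

\begin{defi}
A \emph{leader-following Vicsek model} $(V^+,\sigma)$ is given by a
sequence $\sigma(t)$ of simple undirected graphs on
$V^+=\{0,1,\dots,n\}$. The headings evolve by
$\theta(t+1)=A^+_{\sigma(t)}\theta(t)$, where $(A^+_\G x)_0=x_0$ and
$(A^+_\G x)_i$ is the right-hand side of Eq.~\ref{eq:rule} for
$i\geq1$. We write $\theta_0$ for the constant heading of the
leader, agent 0.
\end{defi}

\begin{thm}[{\cite[Theorem 3.2]{LW04}}]\label{thm:leader}
In a leader-following Vicsek model with $\sigma(\infty)$ connected,
every heading converges to $\theta_0$, whatever the initial
headings.
\end{thm}
\begin{proof}
Subtract $\theta_0$ from all headings, so that every accumulation
point $z$ has $z_0=0$. The bound $\|A^+_\G x\|\leq\|x\|$ and
Lemma~\ref{lemma:still} hold as before. Write $|z|$ for the vector
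with entries $|z_i|$. In place of Lemma~\ref{lemma:stir}, we claim
that $|A^+_\G z|\prec|z|$ whenever $z_0=0$ and $\G$ stirs $z$.

Define $U$ as in that lemma, and let $c=\max_{i\in U}|z_i|$. Then
$c>0$, since $z$ is not constant on $U$. Agents outside $U$ keep
their values. Every agent in $U$ ends in $(-c,c)$: the leader stays
at $0$, and a follower averages numbers in $[-c,c]$ that are not all
equal. So the absolute values above $c$ are unchanged and fewer
equal $c$, which proves the claim.

Now choose $z\in\Omega$ with $|z|$ a $\prec$-minimal point of the
compact set $\{|x|:x\in\Omega\}$. The proof of
Theorem~\ref{thm:leaderless} shows that $\theta(t)\ra z$ and that
$z$ is constant along the edges of $\sigma(\infty)$. By
connectivity, every $z_i$ equals $z_0=0$.
\end{proof}

\section{Conclusions and further work}
Li and Wang \cite{LW04} showed that finally jointly connected
undirected graphs force coordination in the linear Vicsek model. We
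have derived their theorem from two one-step observations and the
choice of a lowest accumulation point. In contrast to the
growing-set argument, the proof follows no set of agents through
time, carries no numerical bound through an induction, and needs no
contraction of the spread. It also gives convergence without any
connectivity assumption at no extra cost, since connectivity serves
only to identify the limit.

The price is that the proof gives no quantitative information. The
hypothesis allows arbitrarily long idle periods, so there can be no
rate in terms of $t$. One can, however, bound the number of steps in
which two neighbors differ by more than a given amount, and for this
estimates such as Chazelle's \cite{Cha19} are still needed. It would
be interesting to know whether a similar choice of accumulation
point handles the bounded communication delays allowed in
\cite{BHOT05,CB13}.

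\end{document}
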